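\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Def}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\Bq}{\mathbf{B}(q)}
\newcommand{\fin}{\hfill$\square$}

\begin{document}
\title{\bf Deep learning for contractive time series at the i.i.d.\ rate,\\ whatever the memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
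\maketitle

\noindent\textbf{Abstract}:
We study deep neural networks trained on chains with infinite memory, such as binary autoregressions and affine causal models with exogenous covariates. Fast learning rates for dependent data usually rest on a rate of decay of some dependence coefficient. We show that for these models no rate of decay is needed. If the chain is contractive, has light-tailed innovations and has transitions that are Lipschitz in Hellinger distance, then every bounded measurable function of a fixed number of observations satisfies the Bernstein inequality of independent data, with the sample size divided by a constant. For a bounded innovation, this holds uniformly over contractive autoregressions if and only if its Fisher information is finite. For Gaussian innovations we prove a stronger decoupling inequality and find its optimal constant. As a consequence, empirical risk minimization over deep networks keeps its i.i.d.\ rates, with no additional logarithm and with exponential confidence, although the weak dependence and mixing coefficients may decrease arbitrarily slowly.

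\medskip
\noindent{\em Keywords:} Deep neural networks, chains with infinite memory, weak dependence, Bernstein inequality, Fisher information, ERM principle.

\section{Introduction}
The statistical theory of deep neural networks (DNNs) is well developed for independent and identically distributed (i.i.d.) observations. In particular, least squares over sparse networks attains the minimax rate on composition classes, up to logarithms \cite{SH}. The probabilistic input to such results is Bernstein's inequality. It has two properties that matter here. It involves the variance of the function, which produces rates faster than $n^{-1/2}$. It also ignores the Lipschitz constant of the function, which can be very large for a deep network.

\medskip
Let $Z_t=(X_t,Y_t)$, $1\le t\le n$, be observed from a stationary process. Given a loss $\ell$ and a class $\cH$ of networks, the risk, the empirical risk and the empirical risk minimization (ERM) estimator are
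\begin{equation}\label{erm}
R(h)=\E\,\ell(h(X_0),Y_0),\qquad \widehat R_n(h)=\frac1n\sum_{t=1}^n\ell(h(X_t),Y_t),\qquad \widehat h_n\in\operatorname*{argmin}_{h\in\cH}\widehat R_n(h).
\end{equation}
Kengne and Wade \cite{KW} studied $\widehat h_n$ under the $\psi$-weak dependence of \cite{DL}. For a fixed architecture, they state the rate $n^{-1/a}$ for all $a>2$, provided the dependence coefficients decrease like a power of the lag with exponent larger than three. Both of their applications are chains with infinite memory \cite{DW},
\begin{equation}\label{chain}
V_t=\Phi(V_{t-1},V_{t-2},\ldots;\zeta_t),
\end{equation}
where the $\zeta_t$ are i.i.d., $\Phi$ has Lipschitz coefficient $\alpha_k$ at lag $k$, and $\alpha=\sum_k\alpha_k<1$. This contraction condition gives a stationary solution. To learn from that solution, they require in addition a geometric or fast polynomial decay of $(\alpha_k)$. We ask whether this additional requirement reflects a real statistical cost.

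\medskip
Later works obtained nonparametric rates for DNNs under quantitative mixing assumptions. They treat exponentially $\beta$-mixing data \cite{KFK,KKM}, Markov chains with a pseudo-spectral gap \cite{AK}, exponentially $\tau$-mixing data \cite{HLMH}, and other mixing processes for which a Bernstein-type inequality is available \cite{KWgen}. The Bernstein inequalities of \cite{DN,MPR} need a decay faster than any power. That of Samson \cite{Sam} needs summable square roots of uniform mixing coefficients; see \cite{Win} for extensions by weak transport. Some restriction is unavoidable, since polynomially mixing chains can have polynomial deviation probabilities \cite{DGM}. Bounded-difference inequalities for contractive chains are also known, in several cases with no rate of decay \cite{DGW,AW,CGT,AD}. However, they involve Lipschitz or oscillation constants in place of the variance. To our knowledge, no Bernstein inequality with the marginal variance was known for (\ref{chain}) when $(\alpha_k)$ is merely summable.

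\medskip
This paper shows that the decay of $(\alpha_k)$ can be dispensed with, and identifies the condition that matters instead. The contributions are the following.
\begin{itemize}
\item[(i)] \textbf{A Bernstein inequality with no rate of decay}. For contractive chains with light-tailed innovations and Hellinger-Lipschitz transitions, all bounded measurable functions of $p+1$ observations satisfy the i.i.d.\ inequality with $n$ replaced by $n/q$. The constant $q$ depends on the Lipschitz coefficients only through their sums (Theorems \ref{thmB} and \ref{thmC}).
\item[(ii)] \textbf{A necessary and sufficient condition}. For autoregressions driven by a bounded innovation, such a constant exists if and only if the innovation has finite Fisher information. We determine its order in $\alpha$ and in the Fisher information (Theorem \ref{thmF}).
\item[(iii)] \textbf{The exact effective sample size in the Gaussian case}. Nonlinear Gaussian autoregressions of infinite order satisfy every i.i.d.\ Chernoff bound with sample size $n(1-\alpha)^2/(p+1)$, and this value is optimal (Theorem \ref{thmG}).
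\item[(iv)] \textbf{Learning rates of DNNs}. The ERM estimator has the rate $n^{-1/2}$ for a fixed architecture, and the i.i.d.\ fast rates for growing architectures (Theorem \ref{thmL} and Corollary \ref{corL}). We apply these results to the two families of models in \cite{KW}.
\end{itemize}
The results concern these structured processes, and not all $\psi$-weakly dependent ones. Autoregressions with discrete innovations are excluded, as (ii) shows they must be.

\medskip
Section 2 describes the networks, and Section 3 contains the notations and assumptions. The concentration inequalities and the generalization bounds are stated in Section 4. Sections 5 and 6 deal with binary classification and with affine causal models. All the proofs are in Section 7.

\section{Deep neural networks}
Let $\sigma:\R\to\R$ be a Lipschitz activation function, applied to vectors coordinatewise. A network with $L$ hidden layers is a function
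\[ h=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1:[0,1]^d\to\R, \]
where the $A_j$ are affine maps. For $L,N,B,F,S\ge1$, let $\cH=\cH_\sigma(L,N,B,F,S)$ be the class used in \cite{KW}. Its elements have at most $L$ hidden layers of width at most $N$, have at most $S$ nonzero parameters, all in $[-B,B]$, and satisfy $\|h\|_\infty\le F$. We assume that a measurable minimizer exists in (\ref{erm}).

We use two known facts. First, the $\varepsilon$-covering number of $\cH$ for the supremum norm satisfies
\begin{equation}\label{cover}
\log\mathcal N(\cH,\varepsilon)\le c\,LS\log(2LNB/\varepsilon),\qquad 0<\varepsilon\le1,
\end{equation}
where $c$ depends only on $\sigma$ and $d$; see \cite[Proposition 1]{OK} and \cite[Lemma 5]{SH}.

Second, let $\mathcal G$ be a composition class of \cite{SH}. Its elements are the functions $g_k\circ\cdots\circ g_0$ such that each component of $g_i$ depends on at most $t_i$ variables and lies in a H\"older ball of smoothness $s_i$ and radius $A$. Set
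\[ s_i^*=s_i\prod_{l>i}\min(s_l,1),\qquad \phi_n=\max_{0\le i\le k}n^{-2s_i^*/(2s_i^*+t_i)}. \]
For the ReLU activation and $F\ge\max(A,1)$, there are $L_n\asymp\log n$, $N_n\asymp n\phi_n$ and $S_n\asymp n\phi_n\log n$ such that $\cH_n=\cH_\sigma(L_n,N_n,1,F,S_n)$ satisfies
\begin{equation}\label{approx}
\sup_{h^*\in\mathcal G}\ \inf_{h\in\cH_n}\|h-h^*\|_\infty^2\le C\phi_n;
\end{equation}
see the proof of Theorem 1 in \cite{SH}.

\section{Notations and assumptions}
We use the following notations.
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.
\item $\KL$ is the Kullback--Leibler divergence, and $d_H(\mu,\nu)=\big(\int(\sqrt{d\mu}-\sqrt{d\nu})^2\big)^{1/2}\le\sqrt2$ is the Hellinger distance.
\item The Fisher information of a real random variable is $I=\int\varphi'^2/\varphi$ if it has an absolutely continuous density $\varphi$, and $I=\infty$ otherwise.
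\item $(\zeta_t)_{t\in\Z}$ is an i.i.d.\ sequence with values in a product $E$ of $m$ Borel subsets of $\R$, and $\cF_t$ is the $\sigma$-field generated by $(\zeta_s)_{s\le t}$. A process with values in a standard Borel space is \emph{causal} if it has the form $\Xi(\zeta_t,\zeta_{t-1},\ldots)$ for a measurable map $\Xi$. A causal process is stationary.
\end{itemize}

\begin{Def}
Let $q\ge1$. A process $(Z_t)$ satisfies $\Bq$ if, for all $n$ and all measurable functions $g_1,\ldots,g_n$ with values in $[-1,1]$,
\begin{equation}\label{Bq}
\E\exp(\lambda T)\le\exp(q\lambda^2v)\quad\text{for all }|\lambda|\le1/q,
\end{equation}
where $T=\sum_{t=1}^n\big(g_t(Z_t)-\E g_t(Z_t)\big)$ and $v=\sum_{t=1}^n\E g_t(Z_t)^2$.
\end{Def}
Independent variables satisfy $\mathbf B(1)$. For centered functions, $v$ is the sum of the marginal variances. Markov's inequality with $|\lambda|=\min(1/q,\sqrt{x/(qv)})$ gives
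\begin{equation}\label{tail}
P\big(|T|>2\sqrt{qvx}+qx\big)\le2\exp(-x),\qquad x>0.
\end{equation}
For the average $T/n$, this is Bernstein's inequality for $n/q$ independent observations.

\begin{Def}\label{defH}
Let $(Z_t)$ be causal. A non-negative sequence $(\gamma_j)_{j\ge0}$ is a sequence of \emph{Hellinger coefficients} of $(Z_t)$ if the conditional law $Q_j(\cdot\,|\,e,u)$ of $Z_j$ given $\zeta_0=e$ and $(\zeta_{-1},\zeta_{-2},\ldots)=u$ has a version such that, for almost every $u$,
\[ d_H\big(Q_j(\cdot\,|\,e,u),Q_j(\cdot\,|\,e',u)\big)\le\gamma_j\,(1+|e-e'|)\quad\text{for all }e,e'\in E. \]
\end{Def}
This is a Hellinger variant of the predictive dependence measure of Wu \cite{Wu}. It records the effect of \emph{one} innovation on \emph{one} later example. For this reason it can be summable when coefficients that involve the whole past or the whole future are not. Hellinger coefficients of $(Z_t)$ remain valid for any measurable function of $Z_t$.

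\medskip
We consider the following assumptions.
\begin{itemize}
\item[\textbf{(A1)}] The coordinates of $\zeta_0$ are independent, and there is $r>0$ such that each coordinate $\zeta$ satisfies
\[ P(|\zeta|>r)\le\tfrac12\quad\text{and}\quad P(\pm\zeta>x+r)\le\tfrac12P(\pm\zeta>x)\ \text{ for all }x\ge r. \]
We then set $\kappa=40m(1+3r)$.
\item[\textbf{(A2)}] $(Z_t)$ is causal and has Hellinger coefficients with $\Gamma=\sum_{j\ge0}\gamma_j<\infty$. Increasing $\gamma_0$ if necessary, we take $\Gamma\ge1$.
\item[\textbf{(A3)}] $X_t\in[0,1]^d$, $\E|\ell(0,Y_0)|<\infty$, and $u\mapsto\ell(u,y)$ is $G$-Lipschitz on $[-F,F]$ for every $y$ in the output space.
\end{itemize}
Assumption \textbf{(A1)} is a tail condition of the type introduced in \cite{BG}. It holds for bounded variables and for log-concave laws, such as the Gaussian, Laplace and logistic laws.

\medskip
For the chain (\ref{chain}), let $\rho$ be a measurable pseudo-metric on the state space, and let $\Pi(v)$ be the law of $\Phi(v;\zeta_0)$. The past $v=(v_k)_{k\ge1}$ ranges over a set of sequences that contains the past of the solution almost surely and that the recursion does not leave. We assume that there are non-negative numbers $\alpha_k,\beta_k,D$ such that, for all $v,v',e,e'$:
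\begin{itemize}
\item[\textbf{(C1)}] $\big\|\rho\big(\Phi(v;\zeta_0),\Phi(v';\zeta_0)\big)\big\|_2\le\sum_{k\ge1}\alpha_k\,\rho(v_k,v_k')$, with $\alpha=\sum_k\alpha_k<1$.
\item[\textbf{(C2)}] $d_H(\Pi(v),\Pi(v'))\le\sum_{k\ge1}\beta_k\,\rho(v_k,v_k')$, with $\beta=\sum_k\beta_k<\infty$.
\item[\textbf{(C3)}] $\rho\big(\Phi(v;e),\Phi(v;e')\big)\le D(1+|e-e'|)$.
\end{itemize}
Condition \textbf{(C1)} is the usual contraction condition. In a Banach space, it gives a causal solution as soon as $\Phi(0;\zeta_0)$ is square integrable \cite[Theorem 3.1]{DW}. The sum $\beta$ need not be small.

\section{Concentration inequalities and generalization bounds}
\subsection{Concentration inequalities}
The first two theorems form the main result.

\begin{thm}\label{thmB}
Assume that \textbf{(A1)} and \textbf{(A2)} hold. Then $(Z_t)$ satisfies $\Bq$ with $q=4\kappa^2\Gamma^2$.
\end{thm}

\begin{thm}\label{thmC}
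Assume that \textbf{(A1)} and \textbf{(C1)}--\textbf{(C3)} hold, and let $(V_t)$ be a causal solution of (\ref{chain}). Let $\cL$ be any set of $p+1$ non-negative integers, and let $Z_t$ be a fixed measurable function of $(V_{t-l})_{l\in\cL}$. Then \textbf{(A2)} holds, and $(Z_t)$ satisfies $\Bq$ with
\begin{equation}\label{q}
q=4\kappa^2(p+1)^2\Big(\sqrt2+\frac{D\beta}{1-\alpha}\Big)^2 .
\end{equation}
\end{thm}
The constant (\ref{q}) depends neither on how $(\alpha_k)$ and $(\beta_k)$ decay, nor on how distant the lags in $\cL$ are.

\medskip
The next theorem shows that a condition like \textbf{(C2)} is necessary. Let $(\xi_t)$ be i.i.d., centered and of variance one, and let $\alpha\in(0,1)$. Denote by $\mathcal A(\alpha)$ the family of all causal solutions of
\begin{equation}\label{AR}
Y_t=f(Y_{t-1},Y_{t-2},\ldots)+\xi_t,\qquad |f(y)-f(y')|\le\sum_{k\ge1}\alpha_k|y_k-y_k'|,\qquad\sum_{k\ge1}\alpha_k\le\alpha .
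\end{equation}

\begin{thm}\label{thmF}
Assume that $|\xi_0|\le M$, and let $I\in[1,\infty]$ be its Fisher information. Let $q^*$ be the infimum of the numbers $q$ such that $Z_t=(Y_{t-p},\ldots,Y_t)$ satisfies $\Bq$ for every process in $\mathcal A(\alpha)$, with $\inf\emptyset=\infty$. Then, for an absolute constant $C$,
\[ \frac{p+1}{2}\cdot\frac{1+(I-1)\alpha^2}{(1-\alpha)^2}\ \le\ q^*\ \le\ CM^2(p+1)^2\cdot\frac{1+(I-1)\alpha^2}{(1-\alpha)^2}. \]
In particular, $q^*<\infty$ if and only if $I<\infty$.
\end{thm}

\begin{rmrk}\rm
Take a bounded innovation with $I<\infty$ and any positive sequence $\delta_k\to0$. Choose an infinite set of lags so sparse that the sum of the $\delta_k$ over it is at most $1/2$. Put $a_k=\delta_k$ on this set and $a_k=0$ elsewhere. The solution of $Y_t=\sum_ka_kY_{t-k}+\xi_t$ is bounded, and $\cov(Y_0,Y_k)\ge a_k$. Hence its $\theta$-, $\eta$-, $\kappa$- and $\lambda$-weak dependence coefficients, and its strong mixing coefficients, exceed a multiple of $\delta_k$ infinitely often. All these processes nevertheless satisfy $\Bq$ with the same $q$.
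\end{rmrk}

The two bounds of Theorem \ref{thmF} agree in $\alpha$ and $I$, but not in $p$ and $M$. For Gaussian innovations we obtain the exact constant, in a stronger inequality. For $J\subset\Z$, write $Y_J=(Y_t)_{t\in J}$.

\begin{thm}\label{thmG}
Let $(Y_t)$ be a causal solution of (\ref{AR}) in $\R^m$, with standard Gaussian innovations. Let $J_1,\ldots,J_n$ be finite subsets of $\Z$ such that each integer belongs to at most $p+1$ of them. Then, for all measurable functions $g_i\ge0$,
\begin{equation}\label{finner}
\E\prod_{i=1}^ng_i(Y_{J_i})\le\prod_{i=1}^n\big(\E\,g_i(Y_{J_i})^q\big)^{1/q},\qquad q=\frac{p+1}{(1-\alpha)^2}.
\end{equation}
For given $\alpha$ and $p$, no smaller exponent is valid for all these models.
\end{thm}
For independent variables, (\ref{finner}) with $q=p+1$ is Finner's inequality \cite{Fin}. For stationary Gaussian processes and singletons $J_i$, an inequality of this form is due to Klein, Landau and Shucker \cite{KLS}. In Theorem \ref{thmG} the function $f$ is nonlinear, so the process need not be Gaussian. Applied to exponentials of a function $g$ of $Z_t=(Y_{t-p},\ldots,Y_t)$, bounded or not, (\ref{finner}) gives
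\[ P\Big(\frac1n\sum_{t=1}^ng(Z_t)\ge x\Big)\le\exp\Big(-\frac{n(1-\alpha)^2}{p+1}\,\sup_{\lambda\ge0}\big\{\lambda x-\log\E\exp(\lambda g(Z_0))\big\}\Big). \]
It also gives $\Bq$ with the same $q$.

\subsection{Generalization bounds}
Write $\ell_h=\ell(h(X_0),Y_0)$. For a measurable reference predictor $h^*$ with $\|h^*\|_\infty\le F$, set $\cE(h)=R(h)-R(h^*)$.

\begin{thm}\label{thmL}
Assume that \textbf{(A3)} holds and that $(Z_t)$ satisfies $\Bq$. Let $n\ge1$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[\rm(i)] With probability at least $1-\delta$,
\[ R(\widehat h_n)-\inf_{h\in\cH}R(h)\le C\Big(q\,\frac{LS\log(2LNB)+\log(2/\delta)}{n}\Big)^{1/2}. \]
\item[\rm(ii)] Suppose that there are $K>0$ and $\vartheta\in[0,1]$ such that
\begin{equation}\label{margin}
\cE(h)\ge0\quad\text{and}\quad\E(\ell_h-\ell_{h^*})^2\le K\cE(h)^\vartheta\quad\text{for all }h\in\cH.
\end{equation}
Then, with probability at least $1-\delta$,
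\[ \cE(\widehat h_n)\le3\inf_{h\in\cH}\cE(h)+C\Big(q\,\frac{LS\log(2LNBn)+\log(2/\delta)}{n}\Big)^{1/(2-\vartheta)}. \]
\end{enumerate}
The constant $C$ depends only on $G,F,\sigma,d$ and, in (ii), on $K$ and $\vartheta$.
\end{thm}

\begin{cor}\label{corL}
In the setting of Theorem \ref{thmC}, suppose that $Z_t=(X_t,Y_t)$ with $X_t\in[0,1]^d$ and $Y_t$ bounded, and that $h^*(x)=\E[Y_0\,|\,X_0=x]$ belongs to $\mathcal G$. Then, for $n\ge2$, the least squares estimator over $\cH_n$ satisfies, with probability at least $1-\delta$,
\[ R(\widehat h_n)-R(h^*)\le Cq\Big(\phi_n\log^3n+\frac{\log(2/\delta)}n\Big), \]
where $q$ is given by (\ref{q}) and $C$ depends only on $\mathcal G$, $F$ and the bound on $Y_0$.
\end{cor}
The rate $\phi_n\log^3n$ is the one obtained for i.i.d.\ regression in \cite{SH}, where $\phi_n$ is also shown to be a minimax lower bound under a mild condition on the $t_i$. Here $h^*$ is the best predictor from finitely many lags of a process with infinite memory. The residuals $Y_t-h^*(X_t)$ are therefore not martingale differences in general.

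\begin{rmrk}\rm
The lags can also be learned. In the setting of Theorem \ref{thmC}, minimize the empirical risk over all choices of $p$ lags among the last $p_{\max}$ and over all networks of these lags. Suppose that $h^*$ depends on at most $p$ lags and that (\ref{margin}) holds on this larger class. The proof of Theorem \ref{thmL}(ii) uses (\ref{tail}) for one pair $(h,h^*)$ at a time. Its conclusion therefore holds with $2p$ in place of $p$ in (\ref{q}), and with $p\log p_{\max}$ added to the numerator.
\end{rmrk}

\section{Application to binary classification}
In this section and the next, the covariates are a causal solution of
\begin{equation}\label{cov}
\cX_t=g(\cX_{t-1},\cX_{t-2},\ldots;\eta_t)\in\R^{d_x}.
\end{equation}
We assume that $\eta_0$ satisfies \textbf{(A1)} and that (\ref{cov}) satisfies \textbf{(C1)}--\textbf{(C3)} for the Euclidean distance, with contraction coefficients $\alpha_k(g)$. An example is $g(x;\eta)=g_0(x)+\eta$, where $g_0$ is contractive and the coordinates of $\eta_0$ have finite Fisher information; see (\ref{locscale}) below.

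Let $(u_t)$ be i.i.d., uniform on $[0,1]$ and independent of $(\eta_t)$. The binary model of \cite[Section 5]{KW} can be written as
\begin{equation}\label{bin}
Y_t=\begin{cases}1&\text{if }2u_t-1\le f(Y_{t-1},Y_{t-2},\ldots;\cX_{t-1},\cX_{t-2},\ldots),\\-1&\text{otherwise,}\end{cases}
\end{equation}
where
\begin{equation}\label{lip}
|f(y;x)-f(y';x')|\le\sum_{k\ge1}\alpha_{k,Y}(f)|y_k-y_k'|+\sum_{k\ge1}\alpha_{k,\cX}(f)|x_k-x_k'|
\end{equation}
and both sequences of coefficients are summable. Let $X_t\in[0,1]^d$ be a measurable function of $p$ past values of $(Y_s,\cX_s)$, for instance these values after clipping and rescaling.

\begin{prop}\label{propbin}
Assume that $\sum_k\alpha_{k,Y}(f)<1$ and $\|f\|_\infty<1$. For any causal solution of (\ref{cov})--(\ref{bin}), the process $Z_t=(X_t,Y_t)$ satisfies \textbf{(A2)}, and hence $\Bq$ for some finite $q$.
\end{prop}

Take the hinge loss $\ell(u,y)=\max(1-uy,0)$ and $F=1$. Let $\mu(x)=\E[Y_0\,|\,X_0=x]$, let $h^*=\operatorname{sign}\mu$, and let $R_{01}(h)$ be the misclassification probability of $\operatorname{sign}h$.

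\begin{cor}\label{corbin}
Under the assumptions of Proposition \ref{propbin}, suppose that $P(|\mu(X_0)|\le t)\le c\,t^\nu$ for some $c>0$, $\nu\ge0$ and all $t>0$. Then, with probability at least $1-\delta$,
\[ R_{01}(\widehat h_n)-R_{01}(h^*)\le3\inf_{h\in\cH}\cE(h)+C\Big(q\,\frac{LS\log(2LNBn)+\log(2/\delta)}n\Big)^{\frac{\nu+1}{\nu+2}}. \]
\end{cor}

\section{Application to affine causal models with exogenous covariates}
We now turn to the class introduced in \cite{DK} and studied in \cite[Section 6]{KW}:
\begin{equation}\label{ACX}
Y_t=\cM(Y_{t-1},\ldots;\cX_{t-1},\ldots)\,\xi_t+f(Y_{t-1},\ldots;\cX_{t-1},\ldots).
\end{equation}
The $\xi_t$ are i.i.d., centered, of variance one and independent of $(\eta_t)$. We consider two alternative sets of conditions, in which all sequences of coefficients are summable.
\begin{itemize}
\item[(a)] Both $f$ and $\cM$ satisfy (\ref{lip}), and $\sum_k\max\{\alpha_k(g),\ \alpha_{k,Y}(f)+\alpha_{k,Y}(\cM)\}<1$.
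\item[(b)] (ARCH type) $f=0$, $\xi_0$ is bounded, $H=\cM^2$ satisfies (\ref{lip}) with $|y_k^2-y_k'^2|$ in place of $|y_k-y_k'|$, and $\sum_k\max\{\alpha_k(g),\ \|\xi_0^2\|_2\,\alpha_{k,Y}(H)\}<1$.
\end{itemize}
The two inequalities are the contraction conditions of \cite{DK,KW} for moments of order two and four, respectively.

\begin{prop}\label{propACX}
Assume (a) or (b), and that $0<M_0\le\cM\le M_1<\infty$. Assume that $\xi_0$ satisfies \textbf{(A1)} and has a density $\varphi$ with $I<\infty$. If $\cM$ is not constant, assume also that $I_s=\int(\varphi+x\varphi')^2/\varphi<\infty$. Then (\ref{cov}) and (\ref{ACX}) define a chain $V_t=(Y_t,\cX_t)$ that satisfies \textbf{(A1)} and \textbf{(C1)}--\textbf{(C3)}.
\end{prop}
Theorems \ref{thmC} and \ref{thmL} thus apply to any causal solution, and so does Corollary \ref{corL} when the output is bounded. In the bounded setting of \cite{KW}, the upper bound on $\cM$ is automatic and $I<\infty$ implies $I_s<\infty$. The geometric and polynomial cases of that paper no longer need to be distinguished, and slower decays are covered as well. Models with unbounded volatility are outside the scope of the proposition.

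\section{Proofs of the main results}
\subsection{Proof of Theorem \ref{thmB}}
We begin with an inequality for a single innovation. Its proof is a discrete Hardy argument in the spirit of \cite{BG,BL}.

\begin{lem}\label{one}
Assume \textbf{(A1)}. Let $\psi:E\to\R$ and $w:E\to[0,1]$ be measurable functions such that
\begin{equation}\label{hw}
|\psi(e)-\psi(e')|\le(1+|e-e'|)\big(w(e)+w(e')\big)\quad\text{for all }e,e'\in E.
\end{equation}
Then $\E\exp\big(\lambda(\psi(\zeta_0)-\E\psi(\zeta_0))\big)\le\exp\big(\kappa^2\lambda^2\,\E w(\zeta_0)^2\big)$ for all $|\lambda|\le1/\kappa$.
\end{lem}

\noindent\emph{Proof.} Put $\Psi(x)=\exp(x)-1-x$ and $a=1+3r$. It suffices to prove that
\begin{equation}\label{goal}
\E\Psi(\lambda|\psi-\E\psi|)\le\kappa^2\lambda^2\,\E w^2\quad\text{for }0\le\lambda\le1/\kappa.
\end{equation}

Suppose first that $m=1$. Consider the cells $K_0=[-r,r]$ and $K_j=(jr,(j+1)r]$ for $j\ge1$. Let $p_j=P(\zeta_0\in K_j)$. By \textbf{(A1)}, $p_j\le2^{-j}$ and $\sum_{i\ge j}p_i\le2p_j$ for all $j\ge0$. In particular, the indices with $p_j>0$ form an interval starting at $0$, and we keep only these indices. Choose $x_j\in K_j\cap E$ such that $w_j=w(x_j)$ satisfies $w_j^2\le\E[w^2\,|\,\zeta_0\in K_j]$. Put $W_j=w_0+\cdots+w_j$ and $W_{-1}=0$. Applying (\ref{hw}) along $e,x_j,x_{j-1},\ldots,x_0$ gives
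\begin{equation}\label{chainx}
|\psi(e)-\psi(x_0)|\le a\big(w(e)+2W_j\big)\quad\text{for }e\in K_j\cap E.
\end{equation}

Let $0\le\theta\le1/4$ and $\Sigma=\sum_jp_j\Psi(\theta W_j)$. This sum is finite because $W_j\le j+1$. We use summation by parts, convexity, and the bound $\Psi'(x)=\Psi(x)+x\le\Psi(x)+\sqrt{2\Psi(x)}$ for $x\ge0$:
\[ \Sigma=\sum_j\Big(\sum_{i\ge j}p_i\Big)\big[\Psi(\theta W_j)-\Psi(\theta W_{j-1})\big]\le2\theta\sum_jp_jw_j\Psi'(\theta W_j)\le2\theta\Sigma+2\theta\sqrt{2\Sigma\,\E w^2}. \]
Hence $\Sigma\le32\theta^2\E w^2$. The same argument applies to the cells $-K_j$, with the same point $x_0$.

Take $\theta=3a\lambda$ with $\lambda\le1/(12a)$. By convexity, $\Psi(\lambda a(w+2W_j))\le\frac13\Psi(\theta w)+\frac23\Psi(\theta W_j)$. Also $\Psi(\theta w)\le\theta^2w^2$. So (\ref{chainx}) yields
\[ \E\Psi(\lambda|\psi-\psi(x_0)|)\le\big(\tfrac13+\tfrac23\cdot64\big)\theta^2\E w^2\le(20a\lambda)^2\E w^2. \]
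Convexity and Jensen's inequality give $\E\Psi(\lambda|\psi-\E\psi|)\le\E\Psi(2\lambda|\psi-\psi(x_0)|)$. This proves (\ref{goal}) for $m=1$.

For general $m$, let $\psi_i$ and $\bar w_i^2$ be the integrals of $\psi$ and $w^2$ over the last $m-i$ coordinates. As functions of the $i$-th coordinate, $\psi_i$ and $\bar w_i$ satisfy (\ref{hw}). By convexity and the case $m=1$,
\[ \E\Psi(\lambda|\psi-\E\psi|)\le\frac1m\sum_{i=1}^m\E\Psi(m\lambda|\psi_i-\psi_{i-1}|)\le(40am\lambda)^2\E w^2. \]
This is (\ref{goal}). \fin

\medskip
We now prove the theorem. We bound the martingale increments of $T$ in terms of a predictable variance proxy $U$. The increments of $U$ turn out to obey the same bound, with the same proxy, and this closes the argument. Self-bounding arguments of this general kind are classical; see \cite{BLM,Sam}.

\medskip
\noindent\emph{Step 1: the variance proxy.} In all sums, $t$ ranges over $\{1,\ldots,n\}$. Put $\pi_j=\gamma_j/\Gamma$ and, for integers $s\le n$,
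\[ v_{t,s}=\E[g_t(Z_t)^2\,|\,\cF_s],\qquad U_s=\sum_{t\ge s}\pi_{t-s}\,v_{t,s-1},\qquad U=\sum_{s\le n}U_s=\sum_t\sum_{j\ge0}\pi_j\,v_{t,t-j-1}. \]
Then $U_s$ is $\cF_{s-1}$-measurable, $0\le U\le n$ and $\E U=v$. Let $\mathcal P_s=\E[\,\cdot\,|\,\cF_s]-\E[\,\cdot\,|\,\cF_{s-1}]$. We have
\begin{equation}\label{incr}
\mathcal P_sT=\sum_{t\ge s}\mathcal P_s\,g_t(Z_t),\qquad\mathcal P_sU=\sum_{t\ge s}\Big(\sum_{j<t-s}\pi_j\Big)\mathcal P_s\big(g_t(Z_t)^2\big).
\end{equation}
The second identity holds because $\mathcal P_sv_{t,t-j-1}$ equals $\mathcal P_s(g_t(Z_t)^2)$ if $s\le t-j-1$, and vanishes otherwise. Since $g_t^2\le|g_t|$, both increments in (\ref{incr}) have the form
\[ \Delta_s=\sum_{t\ge s}\mathcal P_s\,f_t(Z_t), \]
with deterministic functions $f_t$, possibly depending on $s$, such that $|f_t|\le|g_t|$.

\medskip
\noindent\emph{Step 2: one increment.} For probability measures $Q,Q'$ and a bounded function $f$, factor $dQ-dQ'$ as $(\sqrt{dQ}-\sqrt{dQ'})(\sqrt{dQ}+\sqrt{dQ'})$. The Cauchy--Schwarz inequality gives
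\begin{equation}\label{CS}
\Big|\int f\,dQ-\int f\,dQ'\Big|\le d_H(Q,Q')\Big[\Big(\int f^2dQ\Big)^{1/2}+\Big(\int f^2dQ'\Big)^{1/2}\Big].
\end{equation}
Fix $u=(\zeta_{s-1},\zeta_{s-2},\ldots)$ and define
\[ \psi(e)=\frac1\Gamma\sum_{t\ge s}\int f_t\,dQ_{t-s}(\cdot\,|\,e,u),\qquad w(e)^2=\sum_{t\ge s}\pi_{t-s}\int g_t^2\,dQ_{t-s}(\cdot\,|\,e,u)\le1. \]
These functions satisfy (\ref{hw}), by (\ref{CS}), Definition \ref{defH} and the inequality $\sum_j\pi_j\sqrt{y_j}\le(\sum_j\pi_jy_j)^{1/2}$. Moreover, $\Delta_s=\Gamma\big(\psi(\zeta_s)-\E[\psi(\zeta_s)\,|\,\cF_{s-1}]\big)$ and $\E[w(\zeta_s)^2\,|\,\cF_{s-1}]=U_s$. With $A=\kappa\Gamma\ge1$, Lemma \ref{one} gives
\[ \E\big[\exp(\lambda\Delta_s-A^2\lambda^2U_s)\,\big|\,\cF_{s-1}\big]\le1\quad\text{for }|\lambda|\le1/A. \]
We iterate this over $s_0<s\le n$ and let $s_0\to-\infty$. The $\sigma$-field $\bigcap_s\cF_s$ is trivial, so reverse martingale convergence and Fatou's lemma give, for $|\lambda|\le1/A$,
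\begin{equation}\label{two}
\E\exp(\lambda T-A^2\lambda^2U)\le1\qquad\text{and}\qquad\E\exp\big(\lambda(U-v)-A^2\lambda^2U\big)\le1.
\end{equation}

\medskip
\noindent\emph{Step 3: conclusion.} Recall that $q=4A^2$. The second inequality in (\ref{two}) with $\lambda=2/q$ reads $\E\exp(U/q)\le\exp(2v/q)$. Let $|\lambda|\le1/q$. Since $q^2\lambda^2\le1$, Jensen's inequality gives $\E\exp(q\lambda^2U)\le\exp(2q\lambda^2v)$. By the Cauchy--Schwarz inequality and the first inequality in (\ref{two}) at $2\lambda$,
\[ \E\exp(\lambda T)\le\big(\E\exp(2\lambda T-q\lambda^2U)\big)^{1/2}\big(\E\exp(q\lambda^2U)\big)^{1/2}\le\exp(q\lambda^2v). \]
This is (\ref{Bq}). \fin

\subsection{Proof of Theorem \ref{thmC}}
We may take $Z_t=(V_{t-l})_{l\in\cL}$. Define $b_0=1$ and, for $t\ge1$,
\[ b_t=\sum_{k=1}^t\alpha_kb_{t-k},\qquad c_t=\sum_{k=1}^t\beta_kb_{t-k}. \]
Then $\sum_{t\ge0}b_t=1/(1-\alpha)$ and $\sum_{t\ge1}c_t=\beta/(1-\alpha)$.

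For $j\in\cL$ we take $\gamma_j=\sqrt2$. Let $j\ge0$ with $j\notin\cL$, and put $J=\{j-l:l\in\cL\}\cap[1,j]$. Fix the innovations before time $0$ and two values $e,e'$ of $\zeta_0$. The vector $Z_j$ does not contain $V_0$, and its coordinates at negative times do not depend on $\zeta_0$. So we only need to compare the two laws of $(V_t)_{t\in J}$.

Let $V$ be the chain continued from $\zeta_0=e$. We define a second sequence, which starts from $e'$ and is reset to $V$ at the times in $J$. Put $\widetilde V_t=V_t$ for $t<0$, $\widetilde V_0=\Phi(V_{-1},V_{-2},\ldots;e')$ and, for $1\le t\le j$,
\[ \widetilde V_t=V_t\ \text{ if }t\in J,\qquad\widetilde V_t=\Phi(\widetilde V_{t-1},\widetilde V_{t-2},\ldots;\zeta_t)\ \text{ if }t\notin J. \]
Put $\Delta=1+|e-e'|$. At $t=0$ we use \textbf{(C3)}. At $t\notin J$ we use \textbf{(C1)} conditionally on the past, followed by Minkowski's inequality. By induction,
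\begin{equation}\label{dist}
\|\rho(V_t,\widetilde V_t)\|_2\le D\Delta\,b_t,\qquad0\le t\le j.
\end{equation}

For $1\le t\le j$, let $\omega_t=V_t$ if $t\in J$ and $\omega_t=\zeta_t$ otherwise. Both $V_t$ and $\widetilde V_t$ are functions of $\omega_1,\ldots,\omega_t$. The law $\mathsf P$ of $\omega$ is generated by successive kernels: the law of $\zeta_0$ when $t\notin J$, and $\Pi(V_{t-1},V_{t-2},\ldots)$ when $t\in J$. Let $\mathsf P'$ be obtained by using $\Pi(\widetilde V_{t-1},\widetilde V_{t-2},\ldots)$ instead at each $t\in J$. Under $\mathsf P'$, the sequence $\widetilde V$ has the transitions of (\ref{chain}), so it is distributed as the chain continued from $e'$. The two laws to be compared are therefore those of $(\omega_t)_{t\in J}$ under $\mathsf P$ and under $\mathsf P'$.

We pass from $\mathsf P$ to $\mathsf P'$ by changing one kernel at a time, from the last to the first. If two laws differ only in the kernel at time $t$, their squared Hellinger distance is the expected squared distance between these two kernels. In our order of changes, this expectation is under $\mathsf P$. The triangle inequality, \textbf{(C2)} and (\ref{dist}) give
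\begin{equation}\label{hybrid}
d_H(\mathsf P,\mathsf P')\le\sum_{t\in J}\Big\|\sum_{k=1}^t\beta_k\,\rho(V_{t-k},\widetilde V_{t-k})\Big\|_2\le D\Delta\sum_{t\in J}c_t.
\end{equation}
Hence we can take $\gamma_j=D\sum_{t\in J}c_t$. Each $t\ge1$ belongs to $J$ for at most $p+1$ values of $j$, so
\[ \Gamma\le(p+1)\Big(\sqrt2+\frac{D\beta}{1-\alpha}\Big). \]
Theorem \ref{thmB} completes the proof. \fin

\subsection{Proof of Theorem \ref{thmF}}
Suppose that $\xi_0$ has a density $\varphi$ with $I<\infty$. The root density of $a+b\xi_0$ is $b^{-1/2}\sqrt\varphi((\cdot-a)/b)$. Its partial derivatives in $a$ and $b$ have $L^2(\R)$ norms $\sqrt I/(2b)$ and $\sqrt{I_s}/(2b)$, with $I_s$ as in Proposition \ref{propACX}. Integrating these derivatives gives, for $b,b'\ge M_0$,
\begin{equation}\label{locscale}
d_H\big(\text{law}(a+b\xi_0),\text{law}(a'+b'\xi_0)\big)\le\frac{\sqrt I\,|a-a'|+\sqrt{I_s}\,|b-b'|}{2M_0},
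\end{equation}
where the second term is absent if $b=b'$. So (\ref{AR}) satisfies the assumptions of Theorem \ref{thmC} with $\zeta_t=\xi_t/M$, $m=r=1$, $D=M$ and $\beta\le\alpha\sqrt I/2$. Since $M\ge1$ and $(1-\alpha)^2\le1-\alpha^2$, the upper bound follows from (\ref{q}).

For the lower bound, apply (\ref{Bq}) to a centered function and expand at $\lambda=0$. This shows that $\Bq$ implies (\ref{varineq}) below with $q'=2q$. It remains to prove the following lemma.

\begin{lem}\label{low}
Let $\xi_0$ be centered, with variance one and $\E|\xi_0|^3<\infty$. Suppose that, for every process in $\mathcal A(\alpha)$, every $n$ and every bounded measurable $g$,
\begin{equation}\label{varineq}
\var\Big(\sum_{t=1}^ng(Z_t)\Big)\le q'n\,\var\,g(Z_0),\qquad Z_t=(Y_{t-p},\ldots,Y_t).
\end{equation}
Then $I<\infty$ and $q'\ge(p+1)\big(1+(I-1)\alpha^2\big)/(1-\alpha)^2$.
\end{lem}

\noindent\emph{Proof.} Put $a=\alpha/(1-\alpha)$. For $k\ge1$, consider $Y_t=\frac\alpha k(Y_{t-1}+\cdots+Y_{t-k})+\xi_t$. Its solution is $Y_t=\xi_t+\sum_{j\ge1}b_j\xi_{t-j}$, where $\sum_{j\ge1}b_j=a$ and $0\le b_j\le a/k$. As $k\to\infty$, we get $\sum_{j\ge1}b_j^2\to0$ and $\|Y_t-\xi_t\|_2\to0$.

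Let $\psi\in C_c^\infty(\R)$ and $g(Z_t)=\sum_{i=0}^p\psi(Y_{t-i})$. For $j\ge1$, the variable $Y_0-b_j\xi_{-j}$ is independent of $\xi_{-j}$. Taylor's formula around it gives
\[ \cov(\psi(Y_0),\xi_{-j})=b_j\,\E\psi'(Y_0)+O(b_j^2), \]
uniformly in $j$ and $k$. Therefore
\[ \lim_{k\to\infty}\lim_{n\to\infty}\frac1n\cov\Big(\sum_{t=1}^ng(Z_t),\sum_{t=1}^n\xi_t\Big)=(p+1)\big(\E[\xi_0\psi(\xi_0)]+a\,\E\psi'(\xi_0)\big). \]
Also $\var\,g(Z_0)\to(p+1)\var\,\psi(\xi_0)$ as $k\to\infty$. By (\ref{varineq}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{dual}
\big|\E[\xi_0\psi(\xi_0)]+a\,\E\psi'(\xi_0)\big|\le\Big(\frac{q'}{p+1}\Big)^{1/2}\|\psi(\xi_0)\|_2 .
\end{equation}

It follows that $|\E\psi'(\xi_0)|\le C\|\psi(\xi_0)\|_2$ for all $\psi\in C_c^\infty$, and by approximation for all $\psi\in C_c^1$. By Huber's characterization \cite[Theorem 4.2]{HR}, this property is equivalent to $I<\infty$. Let $\varsigma=-(\varphi'/\varphi)(\xi_0)$. Then $\E\psi'(\xi_0)=\E[\varsigma\psi(\xi_0)]$, $\E\varsigma^2=I$ and $\E[\varsigma\xi_0]=1$. Since $C_c^\infty$ is dense in $L^2$ of the law of $\xi_0$, (\ref{dual}) gives
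\[ \frac{q'}{p+1}\ge\|\xi_0+a\varsigma\|_2^2=1+2a+a^2I=\frac{1+(I-1)\alpha^2}{(1-\alpha)^2}. \]
This proves the lemma and the theorem. \fin

\subsection{Proof of Theorem \ref{thmG}}
We use the duality between product inequalities and subadditivity of entropy \cite{CC}, and a sequential coupling as in \cite{DGW}. The comparison through an auxiliary process is related to the shifted composition rule of \cite{AC}. Let $\mathsf N_a$ be the Gaussian law on $\R^m$ with mean $a$ and identity covariance. Talagrand's inequality \cite{Tal} states that any law $\nu$ can be coupled with $\mathsf N_0$ at mean squared distance at most $2\KL(\nu\,\|\,\mathsf N_0)$. In particular, the mean $\bar\nu$ of $\nu$ satisfies $|\bar\nu|^2\le2\KL(\nu\,\|\,\mathsf N_0)$, and so
\begin{equation}\label{shift}
\KL(\nu\,\|\,\mathsf N_a)=\KL(\nu\,\|\,\mathsf N_0)-\langle a,\bar\nu\rangle+\tfrac12|a|^2\le\tfrac12\Big(\sqrt{2\KL(\nu\,\|\,\mathsf N_0)}+|a|\Big)^2 .
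\end{equation}

By approximation, we may assume that each $\log g_i$ is bounded. Choose $t_0,t_1$ such that all the $J_i$ lie in $(t_0,t_1]$, and condition on $\cF_{t_0}$. Let $\mathsf P$ be the conditional law of $(Y_t)_{t_0<t\le t_1}$. Let $\mathsf Q$ be the law whose density with respect to $\mathsf P$ is proportional to $\prod_ig_i(Y_{J_i})$.

\medskip
\noindent\emph{Step 1: coupling.} Generate $Y$ from $\mathsf Q$ one step at a time. Let $\nu_t$ be the conditional law of $\xi_t=Y_t-f(Y_{t-1},\ldots)$ given the past, and let $H_t=\E\,\KL(\nu_t\,\|\,\mathsf N_0)$. By the chain rule, $\sum_tH_t=\KL(\mathsf Q\,\|\,\mathsf P)$. At each step, conditionally on the joint past $\mathcal J_{t-1}$, draw $(\xi_t,\xi_t')$ from an optimal coupling of $\nu_t$ and $\mathsf N_0$, chosen measurably. Then $\|\xi_t-\xi_t'\|_2^2\le2H_t$. Define $\delta_t=0$ for $t\le t_0$ and
\[ \delta_t=\sqrt{2H_t}+\sum_{k\ge1}\alpha_k\delta_{t-k},\qquad t_0<t\le t_1. \]
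Young's convolution inequality gives
\begin{equation}\label{young}
\frac12\sum_t\delta_t^2\le\frac{\KL(\mathsf Q\,\|\,\mathsf P)}{(1-\alpha)^2}.
\end{equation}

\medskip
\noindent\emph{Step 2: marginals.} We claim that, for every $J\subset(t_0,t_1]$, the marginals on $J$ satisfy
\begin{equation}\label{marg}
\KL(\mathsf Q_J\,\|\,\mathsf P_J)\le\frac12\sum_{t\in J}\delta_t^2 .
\end{equation}
Put $\widetilde Y_t=Y_t$ if $t\le t_0$ or $t\in J$, and $\widetilde Y_t=f(\widetilde Y_{t-1},\ldots)+\xi_t'$ otherwise. By induction, $\|Y_t-\widetilde Y_t\|_2\le\delta_t$. Hence $a_t=f(\widetilde Y_{t-1},\ldots)-f(Y_{t-1},\ldots)$ satisfies $\|a_t\|_2\le\sum_k\alpha_k\delta_{t-k}$.

Let $\omega_t=Y_t$ for $t\in J$ and $\omega_t=\xi_t'$ otherwise. Then $\widetilde Y_t$ is a function of $(\omega_s)_{s\le t}$. Let $\mathsf P'$ be the law on sequences $\omega$ whose successive kernels are $\mathsf N_{f(\widetilde Y_{t-1},\ldots)}$ for $t\in J$ and $\mathsf N_0$ for $t\notin J$. Under $\mathsf P'$, the sequence $\widetilde Y$ has law $\mathsf P$, so $\omega_J$ has law $\mathsf P_J$. Under our coupling, $\omega_J$ has law $\mathsf Q_J$.

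We apply the data processing inequality and the chain rule. By convexity, each term of the chain rule can only increase if we condition on $\mathcal J_{t-1}$ in place of $(\omega_s)_{s<t}$. The terms with $t\notin J$ then vanish, and we get
\[ \KL(\mathsf Q_J\,\|\,\mathsf P_J)\le\KL(\text{law}(\omega)\,\|\,\mathsf P')\le\sum_{t\in J}\E\,\KL(\nu_t\,\|\,\mathsf N_{a_t}). \]
By (\ref{shift}) and Minkowski's inequality, the term of index $t$ is at most $\frac12(\sqrt{2H_t}+\|a_t\|_2)^2\le\frac12\delta_t^2$. This proves (\ref{marg}).

\medskip
\noindent\emph{Step 3: duality.} By (\ref{young}) and (\ref{marg}), $\sum_i\KL(\mathsf Q_{J_i}\|\mathsf P_{J_i})\le q\,\KL(\mathsf Q\,\|\,\mathsf P)$. The definition of $\mathsf Q$ and the variational formula for entropy give
\begin{align*}
\log\E_{\mathsf P}\prod_ig_i&=\sum_i\E_{\mathsf Q}\log g_i-\KL(\mathsf Q\,\|\,\mathsf P)\\
&\le\frac1q\sum_i\big[\E_{\mathsf Q}\log g_i^q-\KL(\mathsf Q_{J_i}\|\mathsf P_{J_i})\big]\le\frac1q\sum_i\log\E_{\mathsf P}\,g_i^q .
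\end{align*}
This is (\ref{finner}) conditionally on $\cF_{t_0}$. Letting $t_0\to-\infty$ removes the conditioning, by reverse martingale convergence.

\medskip
\noindent\emph{Step 4: optimality.} It is enough to consider $m=1$. Suppose that (\ref{finner}) holds with an exponent $q'$ for all the models. Apply it with $J_i=\{i-p,\ldots,i\}$ and $g_i=\exp(\lambda g)$, and expand to second order in $\lambda$. This gives (\ref{varineq}). Lemma \ref{low} with $I=1$ yields $q'\ge(p+1)/(1-\alpha)^2$. \fin

\subsection{Proofs of Theorem \ref{thmL} and Corollary \ref{corL}}
Once $\Bq$ is available, the arguments are those of the independent case.

\medskip
(i) In (\ref{Bq}) we have $v\le n$ and $|T|\le2n$. Using the second bound when $|\lambda|>1/q$, we get $\E\exp(\lambda T)\le\exp(2qn\lambda^2)$ for all $\lambda\in\R$. By \textbf{(A3)}, the process $\mathbb G(h)=\widehat R_n(h)-R(h)$ therefore has sub-Gaussian increments for the distance $2G\sqrt{q/n}\,\|h-h'\|_\infty$. Dudley's inequality in its tail form \cite[Theorem 8.1.6]{Ver} gives, with probability at least $1-\delta$,
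\[ \sup_{h,h'\in\cH}|\mathbb G(h)-\mathbb G(h')|\le CG\sqrt{\frac qn}\Big(\int_0^{2F}\sqrt{\log\mathcal N(\cH,\varepsilon)}\,d\varepsilon+F\sqrt{\log(2/\delta)}\Big). \]
The left side dominates $R(\widehat h_n)-\inf_\cH R$. By (\ref{cover}), the integral is at most $C\sqrt{LS\log(2LNB)}$.

\medskip
(ii) Put $\widehat\cE(h)=\widehat R_n(h)-\widehat R_n(h^*)$ and $\varepsilon=\frac qn\log(2\mathcal N(\cH,1/n)/\delta)$. Since $\cE\le2GF$, we may assume that $\varepsilon\le1$. Apply (\ref{tail}) to $(\ell_h-\ell_{h^*})/(2GF)$ for each $h$ in a minimal $1/n$-net of $\cH$. With probability at least $1-\delta$, every $h$ in the net satisfies
\[ |\widehat\cE(h)-\cE(h)|\le2\sqrt{K\varepsilon\,\cE(h)^\vartheta}+2GF\varepsilon\le\tfrac12\cE(h)+C\varepsilon^{1/(2-\vartheta)}, \]
by (\ref{margin}) and Young's inequality. Both $\cE$ and $\widehat\cE$ are $G$-Lipschitz for the supremum norm, and $1/n\le2\varepsilon$. So the inequality between the outer terms extends to all $h\in\cH$, with a larger $C$. Since $\widehat\cE(\widehat h_n)\le\widehat\cE(h)$, we obtain
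\[ \tfrac12\cE(\widehat h_n)\le\tfrac32\cE(h)+2C\varepsilon^{1/(2-\vartheta)}\quad\text{for all }h\in\cH. \]
We conclude with (\ref{cover}).

\medskip
For the corollary, the square loss satisfies \textbf{(A3)} with $G=2(F+\|Y_0\|_\infty)$, and $\cE(h)=\E(h-h^*)^2(X_0)$. Thus (\ref{margin}) holds with $K=G^2$ and $\vartheta=1$. It remains to use (\ref{approx}) and the bound $L_nS_n\log(2L_nN_nn)\le Cn\phi_n\log^3n$. \fin

\subsection{Proofs of Proposition \ref{propbin} and Corollary \ref{corbin}}
The label recursion contracts in $L^1$ only, so Theorem \ref{thmC} does not apply directly. We average over the uniform variables before taking $L^2$ norms.

The innovation $\zeta_t=(u_t,\eta_t)$ satisfies \textbf{(A1)}. Let $\cL$ consist of $0$ and the $p$ lags. Take $\gamma_j=\sqrt2$ for $j\in\cL$. For $j\notin\cL$, let $J,e,e',\Delta$ be as in the proof of Theorem \ref{thmC}. We apply the construction of that proof to the covariates alone. It gives two laws $\mathsf P,\mathsf P'$ of a sequence $\omega$, and two covariate paths $\cX,\widetilde\cX$ which are functions of $\omega$. The bound (\ref{hybrid}) holds, and $\chi_t=|\cX_t-\widetilde\cX_t|$ satisfies $\|\chi_t\|_2\le D\Delta b_t$ under $\mathsf P$.

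Given $\omega$, run (\ref{bin}) along $\cX$ from $e$ and along $\widetilde\cX$ from $e'$, with the same $u_1,\ldots,u_j$. Call the resulting labels $Y$ and $\widetilde Y$, and put $\epsilon_t=\E[|Y_t-\widetilde Y_t|\mid\omega]$. Then $\epsilon_0\le2$, and (\ref{lip}) gives
\[ \epsilon_t\le\sum_{k=1}^t\big(\alpha_{k,Y}(f)\,\epsilon_{t-k}+\alpha_{k,\cX}(f)\,\chi_{t-k}\big),\qquad 1\le t\le j. \]
Thus $\|\epsilon_t\|_2\le\Delta c_t'$ under $\mathsf P$, where
\[ c_0'=2,\qquad c_t'=\sum_{k=1}^t\big(\alpha_{k,Y}(f)\,c_{t-k}'+D\alpha_{k,\cX}(f)\,b_{t-k}\big). \]
The sequence $(c_t')$ does not depend on $j$. It is summable because $\sum_k\alpha_{k,Y}(f)<1$.

Let $\Lambda_\omega$ and $\widetilde\Lambda_\omega$ be the conditional laws of $Y_J$ and $\widetilde Y_J$ given $\omega$. Every one-step conditional probability is at least $(1-\|f\|_\infty)/2$. So both laws give mass at least $\tau=((1-\|f\|_\infty)/2)^{p+1}$ to each point of $\{-1,1\}^J$. Consequently,
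\[ d_H(\Lambda_\omega,\widetilde\Lambda_\omega)\le\frac1{2\sqrt\tau}\sum_y|\Lambda_\omega(y)-\widetilde\Lambda_\omega(y)|\le\frac1{2\sqrt\tau}\sum_{t\in J}\epsilon_t . \]
The two conditional laws of $Z_j$ are the images of $\mathsf P(d\omega)\Lambda_\omega(dy)$ and $\mathsf P'(d\omega)\widetilde\Lambda_\omega(dy)$ under the same map. Passing through $\mathsf P(d\omega)\widetilde\Lambda_\omega(dy)$, we see that their distance is at most
\[ \Delta\sum_{t\in J}\Big(Dc_t+\frac{c_t'}{2\sqrt\tau}\Big). \]
As before, this is summable in $j$. Hence \textbf{(A2)} holds and Theorem \ref{thmB} applies.

\medskip
For the corollary, let $\|h\|_\infty\le1$. Then $\ell_h-\ell_{h^*}=Y_0(h^*-h)(X_0)$, so $\cE(h)=\E\big[|\mu|\,|h-h^*|(X_0)\big]$. Since $|h-h^*|\ge1$ wherever $\operatorname{sign}h\ne h^*$, we have $R_{01}(h)-R_{01}(h^*)\le\cE(h)$. Moreover, for every $t>0$,
\[ \E(\ell_h-\ell_{h^*})^2\le2\E|h-h^*|(X_0)\le2\cE(h)/t+4c\,t^\nu . \]
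Optimizing in $t$ gives (\ref{margin}) with $\vartheta=\nu/(\nu+1)$, and Theorem \ref{thmL}(ii) applies. \fin

\subsection{Proof of Proposition \ref{propACX}}
The innovation $\zeta_t=(\xi_t,\eta_t)$ satisfies \textbf{(A1)}. In case (a), take $\rho((y,x),(y',x'))=|y-y'|+\varpi|x-x'|$ with $\varpi>0$. By Minkowski's inequality, the inequality in \textbf{(C1)} holds with
\[ \alpha_k=\max\Big\{\alpha_{k,Y}(f)+\alpha_{k,Y}(\cM),\ \alpha_k(g)+\frac{\alpha_{k,\cX}(f)+\alpha_{k,\cX}(\cM)}{\varpi}\Big\}, \]
and $\sum_k\alpha_k<1$ for $\varpi$ large enough.

Given the past, $Y_t$ and $\cX_t$ are independent. The Hellinger distance between two product measures is at most the sum of the distances between their factors. So \textbf{(C2)} follows from (\ref{locscale}), from (\ref{lip}) for $f$ and $\cM$, and from \textbf{(C2)} for the covariates. Condition \textbf{(C3)} follows from $\cM\le M_1$ and from \textbf{(C3)} for the covariates.

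In case (b), take $\rho((y,x),(y',x'))=|y^2-y'^2|+\varpi|x-x'|$. Since $Y_t^2=H\xi_t^2$, \textbf{(C1)} holds for large $\varpi$ with
\[ \alpha_k=\max\big\{\|\xi_0^2\|_2\,\alpha_{k,Y}(H),\ \alpha_k(g)+\|\xi_0^2\|_2\,\alpha_{k,\cX}(H)/\varpi\big\}. \]
Condition \textbf{(C2)} follows from (\ref{locscale}) and the bound $|\cM(v)-\cM(v')|\le|H(v)-H(v')|/(2M_0)$. Finally, \textbf{(C3)} holds because $\cM$ and $\xi_0$ are bounded. \fin

\end{document}
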